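# CONSTANT-FACTOR OPTIMAL SENSOR SCHEDULES FOR MATRIX COMPLETION OF NOISY GRAPH SIGNALS

Claude

*Autonomous unpublished manuscript*

**Abstract**—When the columns of a matrix are graph signals, the error and speed of Laplacian-regularized matrix completion are controlled by the smallest eigenvalue of the Laplacian plus the sampling mask. This paper asks how large that eigenvalue can be made when each row is a sensor that may report only a prescribed number of times. We prove that a deterministic polynomial-time greedy rule attains a universal fraction, $4\cdot10^{-6}$, of the optimum on every weighted graph without exceeding any budget. Attaining a fraction above $3/4$ is NP-hard. The rule even competes with random schedules that meet the budgets only on average, which yields a theorem on partitioning a graph into good sampling sets. For matrices of bounded rank and bounded Laplacian form, observed with bounded noise, tuned proximal gradient on the greedy schedule has a worst-case error within a universal factor of that of the best deterministic sampling and recovery method with the same budgets.

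**Index Terms**—matrix completion, signal processing on graphs, sensor scheduling, proximal gradient

## I. INTRODUCTION

In [1], Giménez-Febrer and Pagès-Zamora recover a matrix of noisy graph signals, such as daily temperatures at a network of stations, by adding the Laplacian quadratic form to nuclear norm minimization as in [2]. Their error bound for the proximal gradient (PG) method is proportional to $1/(1-\gamma)$, where the assumed constant $\gamma<1$ accounts for the positions of the observed entries. This leaves open which entries should be observed. When sensors run on batteries, the natural constraint is a budget for each row. The days then compete for the same sensors, and every day needs a good sampling set.

The eigenvalue that determines $\gamma$ is an established design criterion under a single total budget. For instance, [3] and [4] optimize it with heuristics based on Gershgorin discs. Its noiseless version is shown to be NP-hard in [5], a submodular surrogate is analyzed in [6], and a cut analogue is approximated in [7]. None of these works shares individual sensor budgets among days. In [8], a network is split into disjoint sampling sets that take turns. The combinatorial counterpart of this task, splitting a graph into as many dominating sets as possible, has a logarithmic approximation threshold [9].

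General sampling tools need spare samples. Consider a tight cluster of $T$ sensors, each allowed one report in $T$ days. Independent uniform choices leave some day empty with probability $1-T!/T^T$. The Kadison–Singer theorem [10], recently made algorithmic in [11], avoids the logarithmic oversampling of independent choices. However, it requires each sample to contribute little to its day, whereas here one sample must serve the whole cluster.

In this paper, we show that a greedy schedule is within a universal factor of the optimum for every weighted graph and all integer budgets, with no spare samples. To our knowledge, no guarantee independent of the graph was known for this problem. The result also allows smoothness in time along a cycle or a path. With budgets enlarged by a constant factor, the same rule comes arbitrarily close to the original optimum. Section II describes the problem and the rule. Section III proves these results and derives an explicit condition on the sampling rates. Section IV treats the recovery error and hardness.

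## II. SENSOR SCHEDULES FOR GRAPH SIGNALS

Let $\boldsymbol L$ be the Laplacian of an undirected graph with nonnegative weights on $N$ sensors, and let $\boldsymbol L'$ be that of a second such graph on $T$ days. For $\boldsymbol X\in\mathbb R^{N\times T}$, put
$$\mathcal L(\boldsymbol X)=\mathrm{Tr}(\boldsymbol X^\top\boldsymbol L\boldsymbol X)+\mathrm{Tr}(\boldsymbol X\boldsymbol L'\boldsymbol X^\top),$$
and let $\boldsymbol H$ be the $NT\times NT$ matrix of this form. The sensor graph is arbitrary. Unless stated otherwise, the graph of days satisfies the following assumption.

**Assumption 1.** *The weight-preserving automorphisms of the graph of days can map any day to any other.*

This includes $\boldsymbol L'=\boldsymbol 0$, which is the model of [1], and a cycle with equal weights.

For a set of entries $\Omega$, let $\boldsymbol X^\Omega$ agree with $\boldsymbol X$ on $\Omega$ and vanish elsewhere, and let $\boldsymbol P_\Omega$ be the matrix of this projection. We observe $\boldsymbol M=\boldsymbol Y^\Omega+\boldsymbol\Delta$, with noise $\boldsymbol\Delta$ supported on $\Omega$, and compute
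$$\hat{\boldsymbol Y}=\arg\min_{\boldsymbol X}\ \tfrac12\|\boldsymbol X^\Omega-\boldsymbol M\|_F^2+\beta\|\boldsymbol X\|_*+\alpha\mathcal L(\boldsymbol X),\tag{1}$$
where $\alpha>0$ and $\beta\ge0$. Define
$$\lambda(\Omega)=\lambda_{\min}(2\alpha\boldsymbol H+\boldsymbol P_\Omega).$$
With step $t=1/(1+2\alpha\|\boldsymbol H\|)$, the linear part of the PG gradient step has norm $\gamma=1-t\lambda(\Omega)$. This is the best value of the constant in [1]. Singular value shrinkage is nonexpansive, so the PG contracts to $\hat{\boldsymbol Y}$ at rate $\gamma$ whenever $\lambda(\Omega)>0$.

Given integers $0\le b_i\le T$, a *schedule* is a set $\Omega$ with at most $b_i$ entries in row $i$. Let $\lambda^*$ be the largest value of $\lambda(\Omega)$ over all schedules. We also use a stronger benchmark. Let $\bar\lambda$ be the largest number for which some random set $\Omega$ always has $\lambda(\Omega)\ge\bar\lambda$ and has at most $b_i$ entries in row $i$ *in expectation*. Then $\lambda^*\le\bar\lambda\le1$.

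### A. Greedy schedule

Fix $\mu>0$ and define
$$c_i=\frac{1}{1+[(2\alpha\boldsymbol H+\mu\boldsymbol I)^{-1}]_{(i,l),(i,l)}},\tag{2}$$
which does not depend on the day $l$. Starting from $\Omega=\emptyset$, visit the rows in nonincreasing order of $c_i$. For row $i$, repeat the following two steps $b_i$ times.

1. Compute $\boldsymbol u=\mu(2\alpha\boldsymbol H+\boldsymbol P_\Omega+\mu\boldsymbol I)^{-1}\boldsymbol 1$.
2. Among the unobserved entries of row $i$, add to $\Omega$ one at which $\boldsymbol u$ is largest.

Call the result $\Omega_\mu$. When the rule is run with enlarged budgets, a step on a full row does nothing. The rule combines the longest-job-first rule for machine covering [12] with the landscape function of [13], which is $\boldsymbol u/\mu$.

Let $w_0$ be the minimum of $1$ and the positive edge weights of $2\alpha\boldsymbol H$, and put $\lambda_0=w_0/(NT)^2$. If $\lambda(\Omega)>0$, every entry is joined by a path to an observed entry, and Cauchy–Schwarz along these paths gives $\lambda(\Omega)\ge\lambda_0$. Hence $\bar\lambda=0$ or $\bar\lambda\ge\lambda_0$.

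We define $\hat\Omega$ as the best $\Omega_\mu$ over the powers of two $\mu\in[\lambda_0/288,1]$. Each $\Omega_\mu$ costs one matrix inversion and at most $NT$ rank-one updates. For rational data, the total time is polynomial in $NT$ and the input length.

## III. ANALYSIS OF THE SCHEDULE

We first turn observations into boundary conditions. Form a network whose vertices are the entries, with mass $m_v=1$ and the edge weights of $2\alpha\boldsymbol H$. Attach to each entry a new vertex of mass $0$, its *probe*, by an edge of weight $1$. Writing $w_{vv'}$ for the weights, define
$$E(f)=\sum_{\{v,v'\}}w_{vv'}(f_v-f_{v'})^2,\qquad B(f)=\mu\sum_v m_vf_v^2,\qquad Q=E+B.$$
The same letters denote the associated bilinear forms and matrices.

A set $U$ is *$\zeta$-good* if $E(f)\ge\zeta B(f)$ whenever $f$ vanishes on $U$. A free probe can copy the value of its entry, so the probes of $\Omega$ form a $\zeta$-good set exactly when $\lambda(\Omega)\ge\zeta\mu$.

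The matrix $Q$ is positive definite, with nonpositive off-diagonal entries and nonnegative row sums. Its principal submatrices therefore have nonnegative inverses. Let $\Pi_Uf$ agree with $f$ on $U$ and satisfy $Q\Pi_Uf=0$ off $U$. The map $\Pi_U$ is a $Q$-orthogonal projection and preserves nonnegativity. The *potential* and *capacity* of $U$ are
$$\psi_U=\Pi_U1,\qquad \mathrm{cap}(U)=Q(\psi_U).$$
For a vertex $a$ we write $\psi_a$ and $c_a$, so that $c_a=\min\{Q(f):f(a)=1\}$. A probe of row $i$ has capacity (2). We use four standard facts.

* **(P1)** If $Qg\ge0$, then $\Pi_Ug\le g$ and $Q\Pi_Ug\ge0$. Indeed, $d=g-\Pi_Ug$ vanishes on $U$ and has $Qd\ge0$ off $U$. Thus $d\ge0$, and hence $Qd\le0$ on $U$. In particular, $0\le\psi_U\le1$ and $Q\psi_U\ge0$.
* **(P2)** By (P1), $\psi_U$ is increasing and subadditive in $U$. So is $\mathrm{cap}(U)=\sum_v(Q\psi_U)_v=B(1,\psi_U)$.
* **(P3)** Since $\Pi_{\{a\}}\psi_U\le\psi_U$, we have $\psi_U(v)\ge\psi_a(v)\psi_U(a)$. Also, $c_a\psi_U(a)=Q(\psi_a,\psi_U)\ge\mathrm{cap}(U)\min_U\psi_a$.
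* **(P4)** Term by term, $E(f_+)\le E(f)$ and $E(\max(f,g))\le E(f)+E(g)$. The same holds for $B$.

Call a sequence $v_1,\dots,v_n$ *$\theta$-separated*, where $0<\theta<1$, if $\psi_{\{v_1,\dots,v_{j-1}\}}(v_j)<\theta$ for all $j$. Its terms are distinct, and its subsequences are also $\theta$-separated. The main results rest on four lemmas. The first is a sequential relative of Maz'ya's capacitary inequality [14].

**Lemma 1.** *For a $\theta$-separated sequence and any $f$,*
$$(1-\theta)^2\sum_jc_{v_j}\le\mathrm{cap}(\{v_1,\dots,v_n\}),\tag{3}$$
$$(1-\sqrt\theta)^2\sum_jc_{v_j}f(v_j)^2\le Q(f).\tag{4}$$
*The same holds for any principal submatrix of $Q$, with its own potentials and capacities.*

*Proof.* Let $\Pi_j$ be the projection for the first $j$ vertices, with $\Pi_0=0$. Put
$$p_j=\Pi_j1_{\{v_j\}},\qquad q_j=Q(p_j)\ge c_{v_j},\qquad d_j(f)=f(v_j)-(\Pi_{j-1}f)(v_j).$$
Then $\Pi_jf-\Pi_{j-1}f=d_j(f)p_j$. For $i<j$, the function $p_j$ vanishes on the support of $Qp_i$, so the $p_j$ are $Q$-orthogonal. Hence
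$$Q(\Pi_nf,g)=\sum_jq_jd_j(f)d_j(g).\tag{5}$$
Write $x_j=(\Pi_{j-1}1)(v_j)<\theta$. Taking $f=g=1$ proves (3).

Next, put $f_j=f(v_j)$, $y_j=(\Pi_{j-1}f)(v_j)$ and $z_j=(\Pi_{j-1}f^2)(v_j)$. Positivity of $\Pi_{j-1}$ gives $y_j^2\le x_jz_j$. We have $Q(f)\ge Q(\Pi_nf,f)$, and (P1) gives $Q(\Pi_n1,f^2)\ge0$. Thus, for $0<\eta<1$, identity (5) yields
$$Q(f)\ge\sum_jq_j\big[(f_j-y_j)^2-\eta(1-x_j)(f_j^2-z_j)\big].$$
Substituting $z_j\ge y_j^2/x_j$ and minimizing over $y_j$ bounds the bracket below by
$$\frac{\eta(1-\eta)(1-x_j)^2}{\eta+(1-\eta)x_j}\,f_j^2.$$
This also holds if $x_j=0$, since then $y_j=z_j=0$. The fraction decreases in $x_j$. For $x_j=\theta$ and $\eta=\sqrt\theta/(1+\sqrt\theta)$ it equals $(1-\sqrt\theta)^2$, which proves (4).

We used only positive definiteness and the signs of the off-diagonal entries and row sums. Principal submatrices inherit these properties. □

**Lemma 2.** *Let $S$ be a set of probes and $0<\theta<1$. If $\psi_S\ge\theta$ on a $\zeta$-good set $Z$, with $\zeta\ge0$, then $S$ is $\frac{\theta\zeta}{1+2\zeta(1-\theta)}$-good.*

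*Proof.* We use the classical ground state identity, which can be checked edge by edge:
$$E(gk)=\sum_{\{v,v'\}}w_{vv'}g_vg_{v'}(k_v-k_{v'})^2+\sum_vg_v(Eg)_vk_v^2.\tag{6}$$
Put $\psi=\psi_S$ and $u=1-\psi$. Off $S$ we have $Qu=\mu m$, so $u>0$ and $Eu=\mu m\psi$ there. Any $f$ that vanishes on $S$ can be written as $f=uk$, and (6) gives
$$E(f)\ge\mu\sum_vm_v\psi_vu_vk_v^2.\tag{7}$$

Now let $\bar u=(\theta-\psi)_+=(\theta u-(1-\theta)\psi)_+$. Then $\bar u\le\theta u$, and $E\bar u\le\mu m\psi$ wherever $\bar u>0$. Comparing (6) for $\bar u$ and $u$ gives $E(\bar uk)\le\theta E(f)$. Moreover, $\bar u^2\ge\theta^2u^2-2\theta(1-\theta)\psi u$, so (7) gives
$$B(\bar uk)\ge\theta^2B(f)-2\theta(1-\theta)E(f).$$
Since $\bar uk$ vanishes on $Z$, we have $E(\bar uk)\ge\zeta B(\bar uk)$. Rearranging completes the proof. □

We now apply these notions to the greedy rule, run with budgets $Rb_i$ for an integer $R\ge1$. The automorphism group $\Gamma$ of the graph of days acts on the network. By Assumption 1, each row gives two orbits, its entries and its probes.

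Let $s_j$ be the probe selected in step $j$, taking any probe of the row if it is full. Let $S_j=\{s_1,\dots,s_j\}$, and let $S$ be the final set. The vector $\boldsymbol u$ in step $j$ equals $1-\psi_{S_{j-1}}$ on the entries and on their free probes. Therefore *$s_j$ minimizes $\psi_{S_{j-1}}$ over its orbit*.

Given $\theta$, let $Z$ be the union of the orbits on which $\psi_S\ge\theta$ everywhere, and let $F$ be the sequence of those $s_j$ that lie outside $Z$. If $s_j\notin Z$, its orbit contains a vertex at which $\psi_{S_{j-1}}\le\psi_S<\theta$. Hence *$F$ is $\theta$-separated*.

By Lemma 2, our task is to show that $Z$ is good. It suffices to test nonnegative $\Gamma$-invariant functions. Indeed, replacing $f(v)$ by
$$\Big(\frac1{|\Gamma|}\sum_{\pi\in\Gamma}f(\pi v)^2\Big)^{1/2}$$
preserves $B(f)$ and vanishing on $Z$, and does not increase $E(f)$.

A tilde denotes objects defined from the submatrix of $Q$ with $Z$ deleted, with functions extended by zero on $Z$. By (P1),
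$$\tilde\psi_U=\Pi_{U\cup Z}1_U\le\Pi_{U\cup Z}\psi_U\le\psi_U,$$
so $F$ is also $\theta$-separated for $\tilde Q$. Moreover, $\tilde c_a\ge c_a$.

Finally, let $O$ be the set of probes of a random set attaining $\bar\lambda$ for the original budgets. Every realization of $O$ is $\Lambda$-good, where $\Lambda=\bar\lambda/\mu$. For every invariant $\varphi\ge0$ that vanishes on $Z$, the budgets give
$$\mathbb E\sum_{o\in O}\varphi(o)\le\frac1R\sum_{s\in F}\varphi(s).\tag{8}$$

**Lemma 3.** *Let $f\ge0$ be invariant and vanish on $Z$. For some realization of $O$, the function $h=\max_{o\in O\setminus Z}f(o)\tilde\psi_o$ satisfies $h\ge f$ on $O$ and*
$$Q(h)\le\sum_{o\in O\setminus Z}\tilde c_of(o)^2\le\frac{Q(f)}{R(1-\sqrt\theta)^2}.$$
*An empty maximum is taken to be zero.*

*Proof.* We have $h\ge f$ on $O$ because $\tilde\psi_o(o)=1$ and $f$ vanishes on $Z$. The first inequality is (P4). For the second, apply (8) to $\varphi(v)=\tilde c_vf(v)^2$, extended by zero on $Z$, and then apply (4) to $\tilde Q$. □

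For $R=1$, this bound does not make $h$ smaller than $f$. The next lemma supplies the missing factor, and it is the only place where the order of the rows matters.

**Lemma 4.** *Let $R=1$, $\theta=1/121$ and $\Lambda\ge144$. Then $B(\tilde\psi_a)\le\tilde c_a/2$ for every $a\notin Z$.*

*Proof.* Let $\mathcal P$ be the orbit of $a$. Put $\kappa=9\theta c_a/(1-\theta)^2$, so that $2\kappa<0.152\,c_a$. For $x\in\mathcal P$, define
$$W_x=\{v\notin Z:\psi_x(v)\ge\tfrac13\},\qquad\omega(v,x)=\min(c_v,2\kappa)\,1_{W_x}(v).$$
By (3) and (P3), every $U\subseteq F\cap W_x$ satisfies
$$\sum_{v\in U}c_v\le\frac{3c_a\psi_U(x)}{(1-\theta)^2}.\tag{9}$$

We claim that $\sum_{s\in F}\omega(s,x)\le2\kappa$ for every $x\in\mathcal P$. This is clear if $|F\cap W_x|\le1$. Otherwise, let $s$ be the last element of $F\cap W_x$ and let $U$ consist of the others. By (P3) and separation, $\psi_U(x)\le3\psi_U(s)<3\theta$, so (9) gives $\sum_{v\in U}c_v\le\kappa$. Capacities are visited in nonincreasing order, so $c_s\le\kappa$ as well. This proves the claim.

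Since $a\notin Z$, some $x\in\mathcal P$ has $\psi_S(x)<\theta$. For that $x$, (9) with $U=F\cap W_x$ makes the claimed inequality strict. Applying (8) to the invariant function $\varphi(v)=\sum_{x\in\mathcal P}\omega(v,x)$ gives
$$\mathbb E\sum_{x\in\mathcal P}\sum_{o\in O}\omega(o,x)<2\kappa|\mathcal P|.$$
Thus some realization $O$ and some $x\in\mathcal P$ satisfy $\sum_{o\in O}\omega(o,x)<2\kappa$. No term of this sum is truncated. By (P2), the set $U=O\cap W_x$ therefore has $\mathrm{cap}(U)<0.152\,c_a$.

Put $\phi=\tilde\psi_x$ and $\xi=(\phi-\frac13-\frac23\psi_U)_+$. The function $\xi$ vanishes on $O$: on $Z$ we have $\phi=0$, on $U$ we have $\psi_U=1$, and on the rest of $O$ we have $\phi\le\psi_x<\frac13$. Since $Q(\phi,\psi_U)\ge0$,
$$144B(\xi)\le E(\xi)\le Q(\phi-\tfrac23\psi_U)\le\tilde c_a+\tfrac49\mathrm{cap}(U)\le1.07\,\tilde c_a.$$
Using $\phi\le\frac13+\frac23\psi_U+\xi$, the bounds $0\le\phi\le\psi_x\le1$, and (P2), we obtain
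$$B(\phi)\le\tfrac13c_a+\tfrac23\mathrm{cap}(U)+\sqrt{B(\phi)B(\xi)}.$$
Hence $g=B(\phi)/\tilde c_a$ satisfies $g\le0.435+0.087\sqrt g$, which forces $g<1/2$. By symmetry, $B(\tilde\psi_a)=B(\phi)$. □

We can now prove the main result, in which no budget is exceeded.

**Theorem 1.** *Under Assumption 1, if $0<\mu\le\bar\lambda/144$, then $\lambda(\Omega_\mu)\ge\mu/845$. Consequently, for every sensor graph and all budgets,*
$$\frac{\bar\lambda}{250000}\le\lambda(\hat\Omega)\le\lambda^*\le\bar\lambda.$$

*Proof.* Take $R=1$ and $\theta=1/121$, and suppose that $Z$ is not $\frac15$-good. Then some invariant $f\ge0$ vanishes on $Z$ and has $B(f)=1$ and $E(f)<0.2$. Take $O$ and $h$ from Lemma 3. That lemma, (P4) and Lemma 4 give
$$E(h)\le\sum_{o\in O\setminus Z}\tilde c_of(o)^2\le1.21\cdot1.2=1.452,\qquad B(h)\le0.726.$$
The function $(f-h)_+$ vanishes on the $144$-good set $O$, and $0\le f\le h+(f-h)_+$. Therefore
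$$1\le\sqrt{B(h)}+\frac{\sqrt{E(f-h)}}{12}\le\sqrt{0.726}+\frac{\sqrt{0.2}+\sqrt{1.452}}{12}<0.99,$$
a contradiction. So $Z$ is $\frac15$-good, and Lemma 2 shows that $S$ is $\frac1{845}$-good.

If $\bar\lambda>0$, one of the values of $\mu$ that are tried lies in $(\bar\lambda/288,\bar\lambda/144]$, and $288\cdot845<250000$. □

Theorem 1 extends to an ordinary time axis, that is, a path of $T\ge3$ days with equal weights. Run the rule on the cycle $1,3,5,\dots,6,4,2$ with the same edge weight. By Cauchy–Schwarz, its quadratic form is at most four times that of the path. The path is also a subgraph of an isomorphic cycle, so its value of $\bar\lambda$ is at most that of the cycle. The resulting schedule thus attains at least $10^{-6}\bar\lambda$ for the path.

Since Theorem 1 compares with $\bar\lambda$, it also converts overlapping sampling sets into disjoint ones. For a set $J$ of sensors, let $\lambda_\tau(J)=\lambda_{\min}(\boldsymbol L+\tau\boldsymbol P_J)$. Its limit $\lambda_\infty(J)$ is the smallest eigenvalue of $\boldsymbol L$ with the rows and columns in $J$ deleted.

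**Corollary 1.** *Let $0<\tau\le\infty$, $\lambda>0$, and let $q$ be a positive integer. Suppose that a random set $J$ always has $\lambda_\tau(J)\ge\lambda$ and contains each vertex with probability at most $1/q$. Then the vertices can be partitioned into $q$ sets, each with $\lambda_\tau\ge\lambda/125000$.*

*Proof.* For finite $\tau$, take $T=q$, $b_i=1$, $\boldsymbol L'=\boldsymbol 0$ and $2\alpha=1/\tau$. Observing $J$ on every day shows that $\bar\lambda\ge\lambda/\tau$. By Theorem 1 with $\mu=\lambda/(144\tau)$, the columns of $\Omega_\mu$ form a partition with $\lambda_\tau\ge\lambda/121680$ for every part. For $\tau=\infty$, apply this with $0.99\lambda$ and a sufficiently large finite $\tau$. □

For example, if a vertex-transitive graph has one good sampling set of size $k$, its image under a random automorphism satisfies the hypothesis. The graph then has $\lfloor N/k\rfloor$ disjoint sets that are as good up to a universal factor.

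The loss in the eigenvalue can be traded for a larger budget.

**Theorem 2.** *Under Assumption 1, the schedule $\hat\Omega$ computed with budgets $Rb_i$ satisfies*
$$\lambda(\hat\Omega)\ge(1-12R^{-1/3})\,\bar\lambda,$$
*where $\bar\lambda$ refers to the budgets $b_i$.*

*Proof.* We may assume $\bar\lambda>0$ and $\sigma=R^{-1/3}<1/12$. Take $\theta=(1-\sigma)^2$ and the power of two $\mu$ for which $1\le\Lambda<2$. We first show that $Z$ is $(1-2\sigma)\Lambda$-good.

This is trivial if $B$ is zero on all functions vanishing on $Z$. Otherwise, let $\zeta$ be the minimum of $E/B$ over these functions, attained at an invariant $f\ge0$ with $B(f)=1$. Then $Qf=(1+\zeta)Bf\ge0$ off $Z$. Lemma 3 gives $O$ and $h$ with $Q(h)\le\sigma(1+\zeta)$.

Let $h_0=\tilde\Pi_{O\setminus Z}f$. By (P1), $\tilde Qh_0$ is nonnegative, and it is supported where $h_0=f\le h$. Thus $Q(h_0)\le Q(h_0,h)$, which implies $Q(h_0)\le Q(h)$. The function $g=f-h_0$ vanishes on $O\cup Z$, and orthogonality gives
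$$(1-\sigma)(1+\zeta)\le Q(g)=Q(f,g)=(1+\zeta)B(f,g)\le(1+\zeta)\sqrt{\frac{Q(g)}{1+\Lambda}}.$$
It follows that $1+\zeta\ge(1-\sigma)(1+\Lambda)$, and hence $\zeta\ge(1-2\sigma)\Lambda$.

Since $1-\theta\le2\sigma$ and $\Lambda<2$, Lemma 2 shows that $S$ is good with constant
$$\frac{(1-2\sigma)^2\Lambda}{1+8\sigma}\ge(1-12\sigma)\Lambda.\qquad\square$$

The same tools describe the required sampling rates $b_i/T$ through a single $N\times N$ matrix.

**Theorem 3.** *Under Assumption 1, fix $\mu>0$, define $c_i$ by (2), and consider the condition*
$$2\alpha\boldsymbol L+\mathrm{diag}(b_ic_i/T)\succeq(\mu/5)\boldsymbol I.\tag{10}$$
*If $\bar\lambda\ge\mu$, then (10) holds. Conversely, if (10) holds, the greedy rule with budgets $80b_i$ gives $\lambda(\Omega_\mu)\ge\mu/90$.*

*Proof.* Suppose that $\bar\lambda\ge\mu$. It suffices to test (10) on vectors $\boldsymbol y\ge0$. Let $f$ equal $y_i$ on the entries and probes of row $i$, and put $D=\sum_ib_ic_iy_i^2$. Some realization of $O$ has $\sum_oc_of(o)^2\le D$, so $h=\max_of(o)\psi_o$ has $Q(h)\le D$. Since $(f-h)_+$ vanishes on the $1$-good set $O$,
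$$\sqrt{B(f)}\le\sqrt{B(h)}+\sqrt{E(f-h)}\le2\sqrt D+\sqrt{E(f)}\le\sqrt{5(D+E(f))}.$$
Squaring and dividing by $5T$ gives (10).

Conversely, take $R=80$ and $\theta=1/4$. Let $f$ be invariant and vanish on $Z$, with values $y_i$ on the entries and $y_i'$ on the probes of row $i$. Applying (4) to $F$ gives $D'=\sum_ib_ic_i(y_i')^2\le Q(f)/20$. Since $b_ic_i\le T$ and $y_i^2\le2(y_i')^2+2(y_i-y_i')^2$, condition (10) yields
$$\tfrac15B(f)\le2E(f)+2D'\le2E(f)+\tfrac1{10}Q(f).$$
Thus $Z$ is $\frac1{21}$-good, and Lemma 2 makes $S$ $\frac1{90}$-good. □

## IV. RECOVERY ERROR AND HARDNESS

We now compare the greedy schedule followed by the PG with other ways of sampling and recovering the matrix. The passage from an eigenvalue to a worst-case error is the usual argument of optimal recovery, used for graph signals in [15].

Let $\rho,\delta>0$ and $r\ge1$. The worst case is taken over all $\boldsymbol Y$ of rank at most $r$ with $\mathcal L(\boldsymbol Y)\le\rho^2$, and all noise with $\|\boldsymbol\Delta\|_F\le\delta$.

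**Theorem 4.** *Under Assumption 1, set $2\alpha=\delta^2/\rho^2$ and suppose that $\lambda^*>0$. On the schedule $\hat\Omega$, with $0\le\beta\le\frac\delta2\sqrt{\lambda(\hat\Omega)/r}$, the limit of the PG satisfies*
$$\|\hat{\boldsymbol Y}-\boldsymbol Y\|_F\le1000\,\delta/\sqrt{\lambda^*}.$$
*If $\boldsymbol L'=\boldsymbol 0$ or $r=\min(N,T)$, every deterministic method that respects the budgets has worst-case error at least $\delta/\sqrt{\lambda^*}$, even if it chooses entries adaptively.*

*Proof.* Put $\boldsymbol D=\hat{\boldsymbol Y}-\boldsymbol Y$ and $s^2=\|\boldsymbol D^{\hat\Omega}\|_F^2+2\alpha\mathcal L(\boldsymbol D)$, so that $\|\boldsymbol D\|_F\le s/\sqrt{\lambda(\hat\Omega)}$. The optimality condition of (1) gives
$$s^2=\langle\boldsymbol\Delta-2\alpha(\boldsymbol L\boldsymbol Y+\boldsymbol Y\boldsymbol L'),\boldsymbol D\rangle-\beta\langle\boldsymbol G,\boldsymbol D\rangle,$$
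where $\boldsymbol G$ is a subgradient of the nuclear norm at $\hat{\boldsymbol Y}$. At $\boldsymbol Y$ there is a subgradient of Frobenius norm at most $\sqrt r$. Monotonicity of the subdifferential and Cauchy–Schwarz therefore give
$$s^2\le\sqrt{\delta^2+2\alpha\rho^2}\,s+\beta\sqrt r\,\|\boldsymbol D\|_F\le2\delta s.$$
The upper bound now follows from Theorem 1.

For the lower bound, answer every query with zero, and let $\Omega$ be the resulting schedule. Let $\boldsymbol X$ be a unit eigenvector for $\lambda(\Omega)\le\lambda^*$. If $\boldsymbol L'=\boldsymbol 0$, it can be chosen with one nonzero column, and so has rank one. Both matrices $\boldsymbol Y=\pm\delta\boldsymbol X/\sqrt{\lambda^*}$, with noise $\boldsymbol\Delta=-\boldsymbol Y^\Omega$, are admissible and produce these answers. Any estimate is at distance at least $\delta/\sqrt{\lambda^*}$ from one of them. □

Finally, some constant loss in Theorem 1 is unavoidable unless P = NP. The proof adapts the vertex cover reduction of [5].

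**Theorem 5.** *For any fixed $c>3/4$, finding a schedule with $\lambda(\Omega)\ge c\lambda^*$ is NP-hard, even when $T=3$, $b_i=2$ and $\boldsymbol L'=\boldsymbol 0$.*

*Proof.* Deciding whether a 4-regular graph is 3-colorable is NP-complete [16]. Give such a graph unit weights, and choose a rational $\alpha>0$ with $c(1-16\alpha)>3/4$.

If the graph is not 3-colorable, every schedule leaves two adjacent sensors unobserved on the same day. Their indicator gives $\lambda(\Omega)\le6\alpha$.

Otherwise, omit one color class on each day. Split a column into its unobserved part $\boldsymbol y$ and its observed part $\boldsymbol z$. Its contribution to the form $2\alpha\boldsymbol H+\boldsymbol P_\Omega$ is at least
$$8\alpha\|\boldsymbol y\|^2-16\alpha\|\boldsymbol y\|\|\boldsymbol z\|+\|\boldsymbol z\|^2\ge8\alpha(1-16\alpha)\|\boldsymbol y\|^2+\tfrac12\|\boldsymbol z\|^2.$$
Hence $c\lambda^*\ge8c\alpha(1-16\alpha)>6\alpha$, which distinguishes the two cases. □

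From these results we conclude that, under sensor budgets, the best gap $1-\gamma$ in the model of [1] can be attained up to a universal factor by solving a sequence of linear systems. The constants have not been optimized. The lower bound in Theorem 4 concerns deterministic methods and bounded noise, and it assumes no incoherence. Smaller errors may be possible for incoherent matrices, or on average under random sampling. Budgets on the columns, and sensor graphs that change from day to day, are not covered.

## REFERENCES

[1] P. Giménez-Febrer and A. Pagès-Zamora, "Matrix completion of noisy graph signals via proximal gradient minimization," in *Proc. IEEE ICASSP*, 2017.

[2] V. Kalofolias, X. Bresson, M. Bronstein, and P. Vandergheynst, "Matrix completion on graphs," arXiv:1408.1717, 2014.

[3] Y. Bai, F. Wang, G. Cheung, Y. Nakatsukasa, and W. Gao, "Fast graph sampling set selection using Gershgorin disc alignment," arXiv:1907.06179, 2019.

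[4] F. Wang, Y. Wang, G. Cheung, and C. Yang, "Graph sampling for matrix completion using recurrent Gershgorin disc shift," arXiv:1906.01087, 2019.

[5] X. Zhou, R. Wang, W. Li, and Z. Zhang, "Maximizing the smallest eigenvalue of grounded Laplacian matrix," arXiv:2110.12576, 2021.

[6] A. Clark, Q. Hou, L. Bushnell, and R. Poovendran, "Maximizing the smallest eigenvalue of a symmetric matrix: A submodular optimization approach," arXiv:1709.02212, 2017.

[7] J. John, S. Meierhans, and M. Probst Gutenberg, "An approximation algorithm for graph label selection," arXiv:2605.18623, 2026.

[8] J. Holm, F. Chiariotti, M. Nielsen, and P. Popovski, "Lifetime maximization of an Internet of Things (IoT) network based on graph signal processing," *IEEE Communications Letters*, vol. 25, 2021.

[9] U. Feige, M. M. Halldórsson, G. Kortsarz, and A. Srinivasan, "Approximating the domatic number," *SIAM Journal on Computing*, vol. 32, 2002.

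[10] A. W. Marcus, D. A. Spielman, and N. Srivastava, "Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem," *Annals of Mathematics*, vol. 182, 2015.

[11] A. Jadbabaie, A. Saberi, and S. Sra, "Kadison–Singer partitions and Bilu–Linial graph signings in polynomial time," arXiv:2609.23855, 2026.

[12] B. L. Deuermeyer, D. K. Friesen, and M. A. Langston, "Scheduling to maximize the minimum processor finish time in a multiprocessor system," *SIAM Journal on Algebraic and Discrete Methods*, vol. 3, 1982.

[13] M. Filoche and S. Mayboroda, "Universal mechanism for Anderson and weak localization," *Proceedings of the National Academy of Sciences*, vol. 109, 2012.

[14] V. Maz'ya, *Sobolev Spaces*, 2nd ed. Springer, 2011.

[15] S. Foucart, C. Liao, and N. Veldt, "On the optimal recovery of graph signals," arXiv:2304.00474, 2023.

[16] D. P. Dailey, "Uniqueness of colorability and colorability of planar 4-regular graphs are NP-complete," *Discrete Mathematics*, vol. 30, 1980.
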